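# Decentralized Bayesian learning with independent types: A matroid characterization of what selective disclosure can achieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when long-lived strategic players can learn the right decision from one another's actions. Each player receives noisy observations of her own binary type, types are independent, and externalities are purely informational. In every period each player decides whether to invest, and for all players the right decision is the same monotone function $f$ of the types. A public disclosure rule selects whose actions are seen. We prove that some disclosure rule, discount factor and equilibrium achieve asymptotic learning if and only if $f$ is a matroid port. If $f$ is not a port, learning fails in every Nash equilibrium at every discount factor, in particular when all actions are seen. If $f$ is a port and players are sufficiently patient, an explicit disclosure rule admits a perfect Bayesian equilibrium that learns exponentially fast. When types change at a small rate $\varepsilon$, the long-run loss is bounded away from zero, uniformly in $\varepsilon$, in the first case and can be made $O(\varepsilon\log(1/\varepsilon))$ in the second. Finally, in the investment game of Vasal and Anastasopoulos with a fixed own-type weight below one half, learning requires patience exponential in the number of players.

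## I. Introduction

The merit of a joint venture often depends on several ingredients, each of which is monitored by a different participant. The participants decide again and again whether to back the venture, and they infer what the others know from what the others do. Together they eventually hold all the relevant information. The question is whether their actions bring it out.

For myopic players who act once, the answer is well understood. An informational cascade can stop learning [2], [3], and unboundedly informative signals prevent this [4]. Vasal and Anastasopoulos [1] introduced a framework in which players stay in the game, look ahead, and keep observing their own independent types. In an investment game they exhibited public beliefs at which the team stops learning although every player learns her own type. They left open whether equilibrium play reaches such beliefs, and whether a mechanism can prevent it.

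Both questions are delicate because a patient player may take a costly action in order to draw information out of the others. An impossibility result must therefore cover every pattern of signaling, reward and punishment. We show that, when the designer's instrument is the choice of whose actions are seen, the possibility of learning is decided by a combinatorial property of the decision problem.

### A. Contributions

We study a discounted, infinite-horizon version of the model in [1] with binary types, binary actions and purely informational externalities. In (a) and (b), the optimal action of every player is the same monotone function $f$ of the types.

**(a)** If $f$ is not a *matroid port*, then no Nash equilibrium learns, whatever the discount factor and the disclosure rule (Theorem 1). If types change at rate $\varepsilon$, the long-run loss is at least a positive constant that does not depend on $\varepsilon$, the rule or the equilibrium. The result covers the ordinary game in which all actions are seen, and it applies to almost all monotone functions.

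**(b)** If $f$ is a matroid port and players are sufficiently patient, we construct a disclosure rule and an exact perfect Bayesian equilibrium (PBE) with exponentially decaying loss (Theorem 2). With slowly changing types the long-run loss is $O(\varepsilon\log(1/\varepsilon))$. No payments or messages are used. Together, (a) and (b) give a characterization that does not depend on the priors, the signal kernels or the sizes of the rewards. For example, majority among an odd number of players can be learned. Majority among an even number $N\ge4$, with a chair who breaks ties, cannot.

**(c)** In the investment game of [1], for each own-type weight $\lambda<1/2$, no equilibrium learns under any disclosure rule unless $1/(1-\delta)$ is exponential in $N$ (Theorem 3). Here $\delta$ is the discount factor. For equal weights and odd $N$, exponential patience also suffices under the rule in (b).

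### B. Relevant literature

*1) Long-lived players.* The closest follow-up to [1] is by Bistritz, Heydaribeni and Anastasopoulos [5]. Their players hold one signal about a common binary state and time a single purchase. They study cascades for large populations and for patient players. For repeated actions and a common binary state, [6] gives network conditions for learning and [7] bounds its speed. Rosenberg, Solan and Vieille [8] show that two patient players with fixed private information can trade almost all of it through costly actions. Their idea of paying for a costly action with later information is used in Theorem 2. Our question is whether the loss vanishes at a fixed discount factor while private learning continues.

*2) Changing states and designed observation.* Moscarini, Ottaviani and Smith [9] observe that a changing state makes cascades temporary. Lévy, Pęski and Vieille [10] show that short-lived agents can remain inefficient even as the state becomes persistent. Restricting observation is a known way to restore learning among agents who act once [11], [12]. Smorodinsky and Tennenholtz [13] compute a function of costly private bits by approaching agents who are likely enough to be pivotal. Our rule also questions players sequentially, but it must remain able to question them again.

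*3) Matroid ports.* Ports were introduced by Lehman [14] and are central to ideal secret sharing [15]. Theorem 1 relies on Seymour's forbidden-minor characterization [16]. We are not aware of an earlier connection between ports and social learning.

Section II sets up the model. Section III presents the characterization, Section IV treats the investment game, and Section V concludes. The proofs are in the appendices.

## II. General model

### A. Notation

Subscripts denote time, superscripts denote players, and $-i$ denotes the players other than $i$. The set of players is $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. We identify $x\in\{0,1\}^N$ with the set $\{j:x^j=1\}$.

A vector $q\in[0,1]^N$ is identified with the product distribution $q(x)$ whose $j$-th coordinate equals $1$ with probability $q^j$. We write
$$K(q)=\{j:q^j=1\},\qquad o^j(q)=\frac{1-q^j}{q^j}.$$

### B. Model

Time is $t=1,2,\dots$. Player $i$ has a type $X_t^i\in\{0,1\}$, called low or high. The initial types are independent, with $P(X_1^i=1)=p^i\in[\alpha,1-\alpha]$ for some $\alpha>0$. Between consecutive periods, each type is independently redrawn from its prior with probability $\varepsilon$. Types are *static* if $\varepsilon=0$.

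In period $t$, player $i$ privately observes a signal from a finite set, drawn independently according to $Q^i(\cdot\mid X_t^i,A_{t-1}^i)$. Here $A^i_{t-1}$ is her previous action, and $A_0^i=0$. Signals are noisy and informative: for some $\omega,\rho\in(0,1)$ and all $i,w,x,a$,
$$Q^i(w\mid x,a)\ge\omega,\qquad \sum_w\sqrt{Q^i(w\mid0,a)\,Q^i(w\mid1,a)}\le\rho .$$

The players then simultaneously choose $A_t^i\in\{0,1\}$, where $1$ means investing. Player $i$ earns $A_t^i\,r^i(X_t)$ and discounts by $\delta\in(0,1)$. As in [1], rewards are not observed.

A *disclosure rule* announces a set $D_t\subseteq\mathcal N$ at the start of period $t$, as a possibly randomized function of the public past. The players in $D_t$ are *shown*: their actions become public at the end of the period. All other actions remain private. *Full disclosure*, $D_t=\mathcal N$ for all $t$, is the information structure of [1].

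The public history $h_t$ consists of $D_1,\dots,D_t$ and the actions shown before $t$. The private history $h_t^i$ adds player $i$'s signals and past actions.

Except in Theorem 3, we use the following assumption.

**Assumption A.** There is a nonconstant, nondecreasing function $f:\{0,1\}^N\to\{0,1\}$ such that, for all $i$, $r^i(x)>0$ when $f(x)=1$ and $r^i(x)<0$ when $f(x)=0$.

Under Assumption A we rescale rewards so that $1\le|r^i(x)|\le M$. A set $S$ is *winning* if $f(S)=1$ and *losing* otherwise.

### C. Solution concept

The negative results hold for all Nash equilibria in behavior strategies, and hence for all PBE, including the structured PBE of [1]. The positive result constructs a PBE in which every public history allowed by the rule has positive probability. No choice of off-path beliefs is involved.

Maximizing reward is equivalent to minimizing the discounted sum of the losses
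$$\ell^i(a,x)=\max\{r^i(x),0\}-a\,r^i(x).$$
Let $L_t=\sum_i\mathbb E\,\ell^i(A_t^i,X_t)$. An equilibrium *learns* if $L_t\to0$. Under Assumption A, $L_t$ is within a factor $M$ of the expected number of players with $A_t^i\ne f(X_t)$.

## III. A characterization of learnable decision problems

Define the private and public beliefs
$$\xi_t^j=P(X_t^j=1\mid h_t^j),\qquad q_t^j=P(X_t^j=1\mid h_t).$$
The first lemma adapts the conditional independence property of [1] to disclosure rules.

**Lemma 1.** *Given $h_t$, the players' sequences of types, signals and actions up to time $t$ are mutually independent. The conditional law of player $j$'s sequence depends only on $h_t$ and her strategy, and $\xi_t^j$ depends only on her own signals and actions. Moreover, $q_t\in(0,1)^N$ and*
$$\mathbb E[q_{t+1}^j\mid h_t]=(1-\varepsilon)q_t^j+\varepsilon p^j. \tag{1}$$
*This holds without the expectation if $j\notin D_t$, or if $A_t^j$ is almost surely constant given $h_t$. Finally, for $u\ge t$ and $j\in x$,*
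$$\mathbb E[o^j(q_u)\mid h_t,\,X_u=x]=\frac{P(X_u^j=0\mid h_t)}{P(X_u^j=1\mid h_t)}. \tag{2}$$

The next lemma says that no promise of future information can move a player who is nearly certain of the right action.

**Lemma 2.** *Suppose $|r^i|\le M$. In a Nash equilibrium, player $i$ plays $v$ at every private history of positive probability at which*
$$\frac{\mathbb E[\ell^i(v,X_t)\mid h_t^i]}{1-\delta}+\frac{MN\varepsilon}{(1-\delta)^2}<\mathbb E[\ell^i(1-v,X_t)\mid h_t^i]. \tag{3}$$
*Under Assumption A, put $\kappa=(1-\delta)/(4M)$. If $N\varepsilon\le(1-\delta)\kappa$, then (3) holds whenever $P(f(X_t)\ne v\mid h_t^i)\le\kappa$.*

Call $q$ *conclusive* if $f$ is constant on its support. Define the continuous function
$$\psi(q)=\sum_i\sum_{b\in\{0,1\}}\ \min_{a\in\{0,1\}}\sum_{x:\,x^i=b}q(x)\,\ell^i(a,x).$$

**Lemma 3.** *For every strategy profile, $L_t\ge\mathbb E\,\psi(q_t)$. Under Assumption A, $\psi(q)=0$ implies that $q$ is conclusive. If $q$ is conclusive, $q(x)>0$ and $f(x)=1$, then $K(q)$ is a winning subset of $x$.*

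*Proof of Lemmas 1–3:* See Appendix A.

### A. Matroid ports and the failure of learning

We use standard matroid terminology [17].

**Definition 1.** The function $f$ is a *matroid port* if there is a matroid on $\mathcal N\cup\{\star\}$ such that a set $S\subseteq\mathcal N$ is winning exactly when $\star$ lies in its closure.

The rule "at least $k$ types are high" is a port. So is "the high types connect two given vertices," when the players are the edges of an undirected graph.

The link to learning is the following notion.

**Definition 2.** An *exchange family* for $f$ is a nonempty family $\mathcal I$ of subsets of $\mathcal N$, closed under taking subsets, with two properties:

- **(E1)** No member of $\mathcal I$ contains two distinct minimal winning sets.
- **(E2)** If $I\in\mathcal I$ and $S\supseteq I$ is winning, there is a winning $J\in\mathcal I$ with $I\subseteq J\subseteq S$.

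**Lemma 4.** *If $f$ has an exchange family, then $f$ is a matroid port.*

*Proof:* See Appendix B.

**Theorem 1.** *Let Assumption A hold, let $f$ not be a matroid port, and fix any $\delta\in(0,1)$.*

1. *If $\varepsilon=0$, then $\liminf_t L_t>0$ for every disclosure rule and every Nash equilibrium.*
2. *There is $c>0$ such that, for every $\varepsilon\in(0,1]$, every disclosure rule and every Nash equilibrium,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TL_t\ge c.$$

*Proof:* If learning were possible, the sets of players whom the public can come to regard as almost certainly high would form an exchange family. See Appendix C.

To see the mechanism, take three ordinary members and a chair who breaks ties. If only the chair is low, the public must become nearly sure that members 1, 2 and 3 are high. With positive probability, the same evidence arises when member 3 is low and the chair is high. The public must then become sure of the chair, and with positive probability it remains nearly sure of members 1 and 2.

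Now each of these two members makes the other redundant. Each invests whatever she learns about herself, so neither is checked again. The possibility that both are low is never eliminated.

### B. A disclosure rule for matroid ports

Let $f$ be the port of a matroid $\mathcal M_1$, and let $\mathcal M_0$ be the dual matroid. A *record* assigns an entry in $\{0,1\}$ to some of the players. We require that, for each $v$, the set $S_v$ of players with entry $v$ be independent in $\mathcal M_v$.

A record is *decisive* if its entries determine the value of $f$. Player $j$ is *relevant* if $f$ still depends on $x^j$ after all recorded players other than $j$ are fixed at their entries.

**Lemma 5.** *If a record is decisive with value $v$, then $S_v$ has a unique minimal subset whose entries force $f=v$. All members of this subset, called the certificate, are relevant. Writing or overwriting the entry of a relevant player, with either value, yields a record.*

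*Proof:* See Appendix B.

The rule alternates between *blackouts*, in which nobody is shown, and *rounds* of $N$ periods. It starts with a blackout and an empty record. The blackout lengths are given in Appendix D. They grow geometrically when $\varepsilon=0$ and are of order $\log(1/\varepsilon)$ otherwise.

Put $\sigma=1/(8MN^2)$. At the start of each round, the rule erases every entry whose age, multiplied by $\varepsilon$, is at least $\sigma/2$. In each period of the round it proceeds as follows.

1. If the record is not decisive, it shows a uniformly chosen player among those who are relevant and unrecorded. Her action becomes her entry.
2. If the record is decisive and some member of the certificate has not been shown in this round, it shows the first such member. Her action replaces her entry.
3. Otherwise it shows nobody.

We call a shown action a *report*. Nobody reports twice in a round. Each round therefore ends with a decisive record whose certificate consists of reports from that round. The value of this record is the round's *verdict*.

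**Theorem 2.** *Let Assumption A hold and let $f$ be a matroid port.*

1. *Suppose $\varepsilon=0$ and $1/(1-\delta)\ge4NM(2/\alpha)^N$. Then the rule admits a PBE with $L_t\le Ce^{-ct}$ for some $C,c>0$. In particular, almost surely only finitely many mistakes are made.*
2. *Suppose $1/(1-\delta)\ge4NM(64MN^2/\alpha)^N$. Then there are $C,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, the rule admits a PBE with $\limsup_tL_t\le C\varepsilon\log(1/\varepsilon)$.*

*Proof:* A false report either costs the player immediately or risks ending the round before she has the information she needs. See Appendix D.

**Corollary 1.** *Under Assumption A, the following are equivalent.*

1. *The function $f$ is a matroid port.*
2. *With static types, some Nash equilibrium learns for some disclosure rule and some $\delta<1$.*
3. *With static types, for every $\delta$ close enough to $1$, some disclosure rule admits a PBE that learns exponentially fast.*
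4. *For some fixed $\delta<1$, disclosure rules and Nash equilibria can be chosen so that the long-run average loss tends to zero as $\varepsilon\downarrow0$.*

### C. Remarks

**Remark:** Ports are rare. There are at most $2^{O(2^N/N^{3/2})}$ matroids on $N+1$ elements [18], and at least $2^{\binom N{\lfloor N/2\rfloor}}$ monotone functions. Theorem 1 thus applies to a fraction of the monotone functions that tends to one.

**Remark:** With static types, a cascade in the sense of [1] fixes all future actions while every type profile still has positive probability. The equilibrium in part 1 of Theorem 2 therefore never enters one. Theorem 1 asserts that mistakes persist. It does not assert that all players enter a cascade at a finite time, and its lower bounds may be small.

**Remark:** Theorem 2 gives one equilibrium under a designed rule. We do not claim that every equilibrium learns, or that full disclosure suffices for ports. Theorem 1 does not cover payments, costless messages, or a mediator who sees hidden actions.

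## IV. The investment game

In the example of [1], types are static and $p^i=1/2$. With $z^j=2x^j-1$, the reward from investing is
$$r^i(x)=\lambda z^i+\frac{1-\lambda}{N-1}\sum_{j\ne i}z^j. \tag{4}$$
Players may now disagree about the right action, so Assumption A is not imposed.

**Theorem 3.** *Consider (4) with static types, uniform priors and $0\le\lambda<1/2$. Put $k=\lceil (N-1)/(2-2\lambda)\rceil$ and $d=N-k$. If*
$$\frac1{1-\delta}<\Big(\frac{d^2}{N+d}-1\Big)\Big(1+\frac dN\Big)^d, \tag{5}$$
*then $\liminf_tL_t>0$ for every disclosure rule and every Nash equilibrium.*

*Proof:* See Appendix E.

Since $d=N(1-2\lambda)/(2-2\lambda)+O(1)$, the right side of (5) grows exponentially in $N$ for each fixed $\lambda<1/2$.

**Remark:** Let $N$ be odd and $\lambda=1/N$. Then Assumption A holds with $f$ equal to majority and $M=N$, and $d=(N-1)/2$. For large $N$, Theorem 3 rules out learning when $1/(1-\delta)\le(3/2)^{N/2}$. Theorem 2 achieves it when $1/(1-\delta)\ge4N^24^N$. The patience needed under the best disclosure rule is therefore $e^{\Theta(N)}$.

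**Remark:** Let $N=2m\ge4$, and replace (4) by $r^i(x)=2z^1+z^2+\dots+z^N$, so that player 1 breaks ties. Fix $m-2$ of the other types high and $m-2$ low. What remains is the function $\Psi_3$ of Appendix B, so $f$ is not a port. By Theorem 1, no amount of patience produces learning.

## V. Conclusion

For independent binary types and a common monotone decision rule, selective disclosure can sustain learning among patient players exactly when the rule is a matroid port. The obstruction is redundancy: once the public holds two different sufficient reasons for an action, the players who could refute them may stop revealing what they know. For a port, the public can keep revising its evidence without ever holding two such reasons. It remains open which ports can be learned under full disclosure, and what replaces ports for larger type and action sets.

## Appendix A (Proofs of Lemmas 1–3)

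*Lemma 1.* Consider the joint probability of $h_t$ and all types, signals and actions up to time $t$. It is the product of a factor that depends only on $h_t$ and one factor for each player. The factor of $j$ involves only $h_t$, her own variables and her strategy. Normalizing gives the conditional independence. The strategy terms do not involve the types, so they cancel from $\xi_t^j$.

Equation (1) follows from iterated expectations and the type dynamics. By independence, the actions of the other players carry no information about $X_t^j$ given $h_t$. This gives the version without the expectation.

If $\varepsilon>0$, then $q_t^j\in[\alpha\varepsilon,1-\alpha\varepsilon]$. If $\varepsilon=0$, Bayes' rule gives $\xi_t^j\in[\alpha\omega^t,1-\alpha\omega^t]$. The same bounds hold for $q_{t+1}^j$, which is an average of values of $\xi_t^j$.

For (2), note that $o^j(q_u)q_u(x)=q_u(x\setminus\{j\})$. Take expectations given $h_t$ and divide by $P(X_u=x\mid h_t)$. The coordinates of $X_u$ are independent given $h_t$, so all factors other than the $j$-th cancel. ∎

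*Lemma 2.* Some type is redrawn within $n$ periods with probability at most $nN\varepsilon$. The left side of (3) therefore bounds the discounted loss from playing $v$ forever. Any plan that starts with $1-v$ loses at least the right side. A Nash strategy is optimal at every private history of positive probability, which proves the first claim. Under the conditions of the second claim, the left side is at most $1/2$ and the right side is at least $3/4$. ∎

*Lemma 3.* Given $h_t$, the pair $(A_t^i,X_t^i)$ is independent of $X_t^{-i}$. This gives $L_t\ge\mathbb E\psi(q_t)$.

If $\psi(q)=0$, then on the support of $q$ the function $f$ depends only on $x^1$, and also only on $x^2$. The support is a product set, so $f$ is constant on it. Finally, $K(q)$ is the smallest element of the support. ∎

## Appendix B (Proofs of Lemmas 4 and 5)

A *restriction* of $f$ is a function obtained by fixing some of its variables. We use the following result.

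**Fact** (Seymour [16]; see also [19]). *A nonconstant monotone function is a matroid port if and only if none of its restrictions has, up to relabeling, one of these families of minimal winning sets:*
$$\Phi=\{12,23,34\},\qquad \widehat\Phi=\{12,23,24,34\},\qquad \widehat\Phi^*=\{134,23,24\},$$
$$\Psi_s=\big\{\{1,\dots,s\},\{1,s+1\},\dots,\{s,s+1\}\big\},\quad s\ge3 .$$

*Lemma 4.* By (E2) with $I=\emptyset$, every minimal winning set belongs to $\mathcal I$.

We first show that restrictions inherit exchange families. If $x^j$ is fixed at $0$, keep the members of $\mathcal I$ that avoid $j$. If $x^j$ is fixed at $1$ and $\{j\}\notin\mathcal I$, then $j$ lies in no minimal winning set, so the restriction is the same as for $x^j=0$.

If $x^j$ is fixed at $1$ and $\{j\}\in\mathcal I$, take the sets $I\not\ni j$ with $I\cup\{j\}\in\mathcal I$. Property (E2) is inherited by adding $j$ to both $I$ and $S$. Every minimal winning set of the restriction inside $I$ has the form $C\setminus\{j\}$, where $C\subseteq I\cup\{j\}$ is minimal winning for $f$. There is at most one such $C$, which gives (E1).

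It remains to show that the listed functions have no exchange family.

- For $\Phi$ and $\widehat\Phi$, we have $\{1\}\in\mathcal I$. Property (E2) with $S=\{1,3,4\}$ forces $\{1,3,4\}\in\mathcal I$, so the losing set $\{1,3\}$ is in $\mathcal I$. Property (E2) then forces $\{1,2,3\}\in\mathcal I$, contradicting (E1).
- For $\widehat\Phi^*$, the losing set $\{3,4\}$ is in $\mathcal I$. Hence $\{2,3,4\}\in\mathcal I$, contradicting (E1).
- For $\Psi_s$, the losing set $\{1,2\}$ is in $\mathcal I$. Hence $\{1,2,s+1\}\in\mathcal I$, contradicting (E1). ∎

*Lemma 5.* Write $\mathrm{cl}_v$ for closure in $\mathcal M_v$. By matroid duality [17], for every partition $\mathcal N=T_0\cup T_1$, the element $\star$ lies in exactly one of $\mathrm{cl}_0(T_0)$ and $\mathrm{cl}_1(T_1)$. Thus
$$f(x)=v\iff\star\in\mathrm{cl}_v(\{j:x^j=v\}). \tag{6}$$

The minimal subsets of $S_v$ that force $v$ correspond to the circuits in $S_v\cup\{\star\}$. There is at most one such circuit because $S_v$ is independent. If $j$ is in the certificate, then $S_v\setminus\{j\}$ does not span $\star$. Setting all unrecorded variables to $1-v$ shows that $j$ is relevant.

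Now suppose that giving $j$ the entry $v$ would make $S_v$ dependent. Then $j\in\mathrm{cl}_v(S_v\setminus\{j\})$. By (6), $f$ does not depend on $x^j$ once the other entries are fixed, so $j$ is not relevant. ∎

## Appendix C (Proof of Theorem 1)

In each part we assume the contrary and construct a nonempty compact set $\mathcal B\subseteq[0,1]^N$. We then show that
$$\mathcal I=\{I:\ I\subseteq K(q)\text{ for some }q\in\mathcal B\}$$
is an exchange family, contradicting Lemma 4. This family is nonempty and closed under subsets.

For (E2) it suffices to prove the following statement.

**(∗)** *If $I\in\mathcal I$ and $x\supseteq I$ is winning, there are $q\in\mathcal B$ with $\sum_{j\in I}(1-q^j)$ arbitrarily small and $K(q)$ a winning subset of $x$.*

Indeed, take a convergent subsequence of these beliefs along which $K(q)$ is a fixed set $C$. Its limit shows that $I\cup C\in\mathcal I$.

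### Static types

Suppose $\liminf_tL_t=0$. The martingale $q_t$ converges to the posterior $q_\infty$ given the whole public history, and $q_\infty(X)>0$ almost surely. By Lemma 3 and bounded convergence, $\psi(q_\infty)=0$ almost surely. Hence
$$\text{on }\{f(X)=1\},\ K(q_\infty)\text{ is almost surely a winning subset of }X. \tag{7}$$

Let $\mathcal B$ be the closure of the set of beliefs at public histories of positive probability. By (2), if $j\in x$ then $o^j(q_t)$ is a nonnegative martingale conditional on $X=x$.

*Proof of (∗).* Given $\theta>0$, choose $h_t$ with $\sum_{j\in I}o^j(q_t)\le\theta/2$. Conditional on $h_t$ and $X=x$, the maximal inequality shows that this sum never exceeds $\theta$ with probability at least $1/2$. On that event, (7) shows that $q_\infty\in\mathcal B$ has the required properties.

*Proof of (E1).* Suppose $C_1\cup C_2\in\mathcal I$ for distinct minimal winning sets $C_1,C_2$. Apply the preceding argument with $I=C_1\cup C_2$, $x=\mathcal N$ and $\theta=\kappa$. With positive probability, $X=\mathcal N$ and
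$$\sum_{j\in C_1\cup C_2}(1-q_u^j)\le\kappa \tag{8}$$
for all $u\ge t$.

A player outside $C_1\cap C_2$ lies outside at least one of the two winning sets. Under (8), she assigns probability at most $\kappa$ to $f=0$, whatever her private history. By Lemma 2 she invests, and by Lemma 1 her public belief stays fixed below $1$. Thus $K(q_\infty)\subseteq C_1\cap C_2$, which is losing. This contradicts (7).

### Changing types

Suppose no constant $c$ exists. Then there are rates $\varepsilon_n>0$, rules, equilibria and horizons $T_n$ such that $\varepsilon_nT_n\to\infty$ and the average loss up to $T_n$ tends to zero.

Let $\nu_n$ be the law of $(q_\tau,X_\tau)$, where $\tau$ is independent and uniform on $\{1,\dots,T_n\}$. Pass to a weak limit $\nu$, and let $\mathcal B$ be the support of its first marginal.

The conditional law of $X$ given $q$ is $q$ under every $\nu_n$. Testing against continuous functions shows that the same holds under $\nu$. Lemma 3 gives $\int\psi\,d\nu=0$. Therefore
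$$\nu\text{-almost surely, }q\text{ is conclusive and }q(X)>0. \tag{9}$$
A conclusive belief has a coordinate in $\{0,1\}$, whereas $q_t^j\in[\alpha\varepsilon_n,1-\alpha\varepsilon_n]$. Hence $\varepsilon_n\to0$.

Fix $\theta\in(0,1/4]$ and put $s=\lfloor\theta/\varepsilon_n\rfloor$. For large $n$, a given type is redrawn within $s$ periods with probability between $\theta/2$ and $\theta$.

We use the following observation twice. Let $O$ be a relatively open set of beliefs that meets $\mathcal B$, and let $\Gamma$ be a closed set of pairs $(q,x)$. Suppose there is $c'>0$ such that, for large $n$,
$$P\big((q_{t+s},X_{t+s})\in\Gamma\mid h_t\big)\ge c'\quad\text{whenever }q_t\in O. \tag{10}$$
Then $\nu_n(\Gamma)\ge c'\nu_n(q\in O)-s/T_n$. The portmanteau theorem gives $\nu(\Gamma)\ge c'\nu(q\in O)>0$.

*Proof of (∗).* Let $O=\{q:q^j>1-\theta\text{ for all }j\in I\}$. If $q_t\in O$, then $P(X_{t+s}=x\mid h_t)\ge(\alpha\theta/2)^N$. Also $P(X_{t+s}^j=0\mid h_t)\le2\theta$ for $j\in I$.

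By (2), the expectation of $o^j(q_{t+s})$ given $h_t$ and $X_{t+s}=x$ is at most $4\theta$ for $j\in I$. Markov's inequality gives (10) for
$$\Gamma=\Big\{X=x,\ \sum_{j\in I}(1-q^j)\le8N\theta\Big\}.$$
Thus $\nu(\Gamma)>0$. Since $\theta$ is arbitrary, (9) and Lemma 3 give (∗).

*Proof of (E1).* Suppose $C_1\cup C_2\in\mathcal I$ as before, and let $Y(q)=\sum_{j\in C_1\cup C_2}(1-q^j)$. Take $O=\{Y<\kappa/4\}$ and $\theta=\kappa/(4N)$.

By (1), the process $Y(q_u)+N\varepsilon_n(t+s-u)$ is a nonnegative supermartingale for $t\le u\le t+s$. If $q_t\in O$, it starts below $\kappa/2$. Hence (8) holds throughout this interval with probability at least $1/2$.

On that event, for large $n$, every player outside $C_1\cap C_2$ invests regardless of her private history. Her public belief then follows (1) without the expectation. This gives (10) for
$$\Gamma=\big\{Y(q)\le\kappa,\ \ q^j\le1-\alpha\theta/2\text{ for all }j\notin C_1\cap C_2\big\}.$$
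A belief in $\Gamma$ gives positive probability to $f=1$, while $K(q)$ is losing. It is therefore not conclusive, and $\nu(\Gamma)>0$ contradicts (9). ∎

## Appendix D (Proof of Theorem 2)

### Parameters

Put $\sigma_0=\alpha$ in part 1 and $\sigma_0=\alpha\sigma/4$ in part 2. In both parts the patience assumption reads
$$\frac1{1-\delta}\ge\frac{4NM}{\beta},\qquad\text{where }\beta=(\sigma_0/2)^N. \tag{11}$$

Choose an integer $H\ge N$ and numbers $\eta,\varepsilon_0>0$ with $\eta\le\sigma/4$, $N\varepsilon_0\le\min\{\sigma/4,(1-\delta)\kappa\}$ and
$$\frac{M(\zeta+\delta^H)}{1-\delta}\le\frac18,\qquad\text{where }\zeta=N\eta+N(N+H)\varepsilon_0. \tag{12}$$
Equations (11) and (12) imply $\zeta\le\beta/4$.

We now define the length $n$ of a blackout, together with two numbers $\gamma,\phi$ attached to the round that follows it.

- If $\varepsilon=0$, fix an integer $B\ge H$ with $\rho^B\le\min\{\omega,\alpha\eta^2/4\}$. For a blackout that starts after $s$ periods, put
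$$n=B(s+1),\qquad\gamma=2\rho^n/\eta,\qquad\phi=\alpha\omega^s.$$
- If $\varepsilon>0$, let $k=\lceil\log\varepsilon/\log\rho\rceil$ and put
$$n=\lceil16k/(\alpha\eta^2)\rceil,\qquad\gamma=4k\varepsilon/\eta,\qquad\phi=\alpha n\varepsilon/2.$$
Decrease $\varepsilon_0$ so that $H\le n\le1/\varepsilon$ for all $\varepsilon\in(0,\varepsilon_0]$.

In both cases $n\ge H$ and $\gamma\le\eta\phi/2$.

A player is *sure of $b$* if her private belief gives type $b$ probability at least $1-\eta$. A strategy is *sincere* if it plays $b$ whenever the player is shown and is sure of $b$. By Lemma 1, this constraint does not depend on the strategies of the others.

### Beliefs under sincere play

**Lemma 6.** *Under a sincere profile, every public history allowed by the rule has positive probability. The following hold conditional on any public history within a round.*

1. *The player about to be shown reports falsely with probability at most $\gamma$. Given either report, it is false with probability at most $\eta$.*
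2. *Each entry differs from its owner's current type with probability at most $\sigma$.*
3. *Each unrecorded player has each type with probability at least $\sigma_0$.*

*Proof:* Let $j$ be shown at time $t$. Take $k$ as above if $\varepsilon>0$, and $k=n$ otherwise. Player $j$ was hidden during the preceding $k$ periods. By the factorization in Lemma 1, her types and signals over this stretch follow their kernels conditional on $h_t$.

Consider the likelihood-ratio test based on her last $k$ signals. If her type stays constant, each signal multiplies the expected square root of the likelihood ratio of the wrong type by at most $\rho$, whatever actions she takes. The test thus errs with probability at most $\rho^k+k\varepsilon$. Her Bayes estimate does at least as well, so
$$\mathbb E[\min\{\xi_t^j,1-\xi_t^j\}\mid h_t]\le\rho^k+k\varepsilon .$$

The expected probability that she assigns to the wrong type is $2\,\mathbb E[\xi_t^j(1-\xi_t^j)\mid h_t]$. By Markov's inequality, she fails to be sure of her true type with probability at most $2(\rho^k+k\varepsilon)/\eta\le\gamma$. Sincerity then bounds the probability of a false report by $\gamma$.

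Each of her types has public probability at least $\phi$. For $\varepsilon=0$ this is the bound in the proof of Lemma 1, since she has not been shown after period $s$. For $\varepsilon>0$ it follows from (1) over the blackout. Each report therefore has probability at least $\phi-\gamma\ge\phi/2$, and is false with conditional probability at most $2\gamma/\phi\le\eta$. This proves part 1 and, by induction on $t$, the positivity claim.

An entry of age $a$ is wrong with probability at most $\eta+\varepsilon a\le\eta+\sigma/2+N\varepsilon\le\sigma$, which is part 2.

For part 3, a player who has never been shown has her prior. If her entry was erased, then $\varepsilon>0$, and (1) gives each type probability at least $\alpha(1-e^{-\sigma/2})\ge\sigma_0$. ∎

### Incentives

**Lemma 7.** *Suppose the other players are sincere, and player $i$ is shown at time $t$ while sure of $b$. Then some sincere continuation has strictly smaller discounted loss than every continuation that begins with $v=1-b$.*

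*Proof:* Let $U$ be the set of unrecorded players other than $i$. For $a\in\{0,1\}$, let $g_a:\{0,1\}^U\to\{0,1\}$ be $f$ with $x^i=a$ and the other recorded players fixed at their entries. Player $i$ is relevant, so $g_0\le g_1$ and $g_0\ne g_1$. Consequently $g_b$ is either identically $b$ or nonconstant.

Let $E$ be the event that at least one of the following occurs:

- $X_t^i\ne b$;
- some type is redrawn between $t$ and $t+H$;
- some other player's report in this round, past or future, differs from her type at time $t$.

By Lemma 6, a past report differs from the type at time $t$ with probability at most $\eta+N\varepsilon$. A future report is false when made with probability at most $\gamma\le\eta$. By Lemma 1 these bounds do not depend on $i$'s strategy. Thus $P(E\mid h_t^i)\le\zeta$ under every continuation.

Consider the continuation that plays $b$ until the round ends, plays the verdict through time $t+H-1$, and is sincere afterwards. It is sincere because $i$ is not shown again before $t+H$. Outside $E$, the verdict equals $f(X_t)$. By (12), the loss of this continuation is at most
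$$NM\,P(f(X_t)\ne b,\ E^c\mid h_t^i)+\tfrac18. \tag{13}$$

*Case 1: $g_b\equiv b$.* Outside $E$, the event $f(X_t)\ne b$ requires another player's entry to be wrong. So (13) is at most $N^2M\sigma+1/8=1/4$. Playing $v$ immediately loses at least $1-\eta-N\sigma\ge3/4$.

*Case 2: $g_b$ is nonconstant.* Now (13) is at most $NM+1/8$. Fix any continuation that begins with $v$.

Since $g_0\le g_1$ and $g_0\ne g_1$, there is $y\in\{0,1\}^U$ with $g_v(y)=v$ and $g_b(y)=b$. Choose a minimal set $T\subseteq\{j\in U:y^j=v\}$ such that setting the variables in $T$ to $v$ forces $g_v=v$. Once these variables equal $v$,
$$g_b=b\ \text{ if all variables in }U\setminus T\text{ equal }b,\qquad g_b=v\ \text{ if they all equal }v. \tag{14}$$
The first statement follows by monotone comparison with $y$. The second holds because $g_b$ is monotone and nonconstant.

Couple the actual play with an *ideal play*, in which types are frozen at $X_t$ and all later reports in the round are true. Outside $E$ the two agree through time $t+H-1$. In the ideal play, let $G$ be the event that:

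- $X_t^i=b$, and the current entries of all other players are correct;
- every member of $T$ has type $v$;
- the next $|T|$ players shown are the members of $T$.

Suppose that, after $i$ reports $v$, only a proper subset of $T$ has been entered, all with value $v$. By minimality of $T$, the record is not decisive and all remaining members of $T$ are relevant. Given the first two conditions, the third therefore has probability at least $\binom{|U|}{|T|}^{-1}\ge2^{-N}$. Lemmas 1 and 6 give
$$P(G\mid h_t^i)\ge\tfrac34\,\sigma_0^{|T|}\,2^{-N}.$$

On $G$, the record becomes decisive once $T$ has been shown. The remaining members of the certificate then confirm their entries. No member of $U\setminus T$ is shown before $t+H$, so their types are independent of $G$ and of everything that $i$ observes on $G$.

By (14), each of her actions at times $t+N,\dots,t+H-1$ is wrong with probability at least $\sigma_0^{|U\setminus T|}$ given $G$. In the actual play, each of these actions is therefore wrong with probability at least $\frac34\beta-\zeta\ge\beta/2$.

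Using (11), (12) and $\beta\le4^{-N}$, her loss is at least
$$\frac\beta2\sum_{u=N}^{H-1}\delta^u\ \ge\ \frac\beta2\Big(\frac1{1-\delta}-N-1\Big)\ \ge\ 2NM-\frac{N+1}{2\cdot4^N}\ >\ NM+\frac18 .$$
∎

### Existence of the equilibrium

The sincere profiles form a compact convex subset of a countable product of intervals. Given such a profile, assign beliefs at every private history $h_t^i$ as follows. Player $i$'s belief about her own type is $\xi_t^i$. Her belief about the other players is their conditional law given $h_t$. By Lemma 1, these beliefs are correct even after her own deviations. By Lemma 6, they are well defined and continuous in the profile.

The discounted loss from taking an action and then following the profile is also continuous, since it is a uniform limit of finite-horizon losses. At each private history, select the mixtures that minimize this loss among the actions that sincerity permits. The resulting correspondence has a closed graph and nonempty convex values. It has a fixed point by the Kakutani–Fan–Glicksberg theorem.

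By the one-shot deviation principle, each strategy in the fixed point is optimal among sincere continuations at every private history. Lemma 7 shows that an action excluded by sincerity is never a profitable deviation. A second application of the principle gives optimality among all continuations. The fixed point is therefore a PBE.

### The loss

For $t$ after the first round, let $V_t$ be the verdict of the last completed round, and let $n,\gamma$ be that round's parameters. The verdict equals $f(X_t)$ if all reports in the round were true and no type has been redrawn since the round began. Hence
$$P(V_t\ne f(X_t))\le N\gamma+N\varepsilon(n+2N).$$

By Lemma 2, a player follows $V_t$ unless she considers it wrong with probability above $\kappa$. Markov's inequality gives
$$L_t\le NM(1+1/\kappa)\,P(V_t\ne f(X_t)).$$

For $\varepsilon>0$ this is $O(\varepsilon\log(1/\varepsilon))$. For $\varepsilon=0$, the blackout lengths ensure that $t\le C'n$ for a constant $C'$, and $\gamma=2\rho^n/\eta$. Thus $L_t$ decays exponentially. The Borel–Cantelli lemma gives finitely many mistakes almost surely. ∎

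## Appendix E (Proof of Theorem 3)

Put $c=2(1-\lambda)/(N-1)$, so that $k=\lceil1/c\rceil$ and $1\le k\le N-1$. If $m$ of the other players are high, a low type earns $cm-1$ from investing, and a high type earns at least as much.

Suppose $\liminf_tL_t=0$. As in Appendix C, $\psi(q_\infty)=0$ and $q_\infty(X)>0$ almost surely. By (2) and Fatou's lemma,
$$\mathbb E\Big[\sum_jo^j(q_\infty)\ \Big|\ X=\mathcal N\Big]\le N .$$
With positive probability, the limit $q=q_\infty$ therefore satisfies $\psi(q)=0$, $q(\mathcal N)>0$ and $\sum_jo^j(q)\le N$. Fix such a path.

We claim that $|K(q)|\ge k$. This is clear if $K(q)=\mathcal N$. Otherwise take $j\notin K(q)$. Since $\psi(q)=0$, a single action is optimal for her low type throughout the support. That action is to invest, because her reward is $1-2\lambda>0$ when all others are high. Applying this at the profile $K(q)$ gives $c|K(q)|\ge1$, as claimed.

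Choose $k$ members of $K(q)$, and let $R$ be the set of the remaining $d$ players. The function $\log(o/(1+o))$ is increasing and concave, and $1/(1+o)$ is decreasing and convex. Jensen's inequality gives
$$\prod_{j\in R}(1-q^j)\le\Big(1+\frac dN\Big)^{-d},\qquad\sum_{j\in R}q^j\ge\frac{d^2}{N+d}.$$

On the support of $q$,
$$r^i(x)\ge c\sum_{j\in R\setminus\{i\}}x^j\quad(i\in R),\qquad r^i(x)\ge c\Big(\sum_{j\in R}x^j-1\Big)\quad(i\notin R).$$
Thus, for every player and either value of her own type, expectations over the other types under $q$ satisfy
$$\mathbb E\,\ell^i(1,X)\le c\Big(1+\frac dN\Big)^{-d},\qquad \mathbb E\,\ell^i(0,X)\ge\mathbb E\,r^i(X)\ge c\Big(\frac{d^2}{N+d}-1\Big).$$

By (5) and continuity, inequality (3) holds with $v=1$ for all large $t$ along the path, for every player and every private history. From then on all players invest regardless of their information. By Lemma 1, $q_t$ stays at a point of $(0,1)^N$. This contradicts $|K(q)|\ge k\ge1$. ∎
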